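# A short proof of the extreme value limit in differential Markov random field analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Differences between two networks of binary variables can be detected through the largest standardized difference between their estimated interactions. Cai et al. (2019) showed that this statistic has a Type I extreme value limit under the null hypothesis, provided that the logarithm of the dimension grows more slowly than the cube root of the sample size. In this paper, we give a short and self-contained proof that covers the same range. The dependence among the entrywise statistics is controlled by one conditional centring identity. The limit then follows from Lindeberg's method and a comparison of two soft maxima, without inclusion–exclusion, moderate deviation theorems or anti-concentration inequalities. The proof also shows that four hypotheses of the original theorem can be omitted.

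*Some key words:* Differential network; Extreme value distribution; Ising model; Lindeberg's method; Soft maximum.

## 1. INTRODUCTION

### 1.1. *Markov random field model*

The presence or absence of $p$ taxa in a microbial community can be recorded as a vector $X\in\{-1,1\}^p$. A binary Markov random field for such data has the form

$$
\mathrm{pr}_\Theta(X)\propto\exp\Big(\sum_{r<t}\theta_{r,t}X_rX_t\Big),\tag{1}
$$

where $\Theta=(\theta_{r,t})$ is symmetric with zero diagonal. Given independent samples of sizes $n_1$ and $n_2$ from models with parameters $\Theta_1$ and $\Theta_2$, one wishes to test

$$
H_0:\Theta_1=\Theta_2.\tag{2}
$$

### 1.2. *Differential network analysis*

Cai et al. (2019) tested (2) using the maximum $M_{n,p}$ of the squared standardized differences between debiased estimators. Their main result, Theorem 1, gives the limiting null distribution of $M_{n,p}$ when $\log p=o(n_k^{1/3})$. They bound the correlations of the entrywise statistics in three cases, using the conditional laws of two, three and four variables, and then follow the strategy developed for the Gaussian case. That strategy (Cai et al., 2013; Xia et al., 2015) combines Bonferroni inequalities of every order, the normal approximation of Zaitsev (1987), and a classification of tuples of indices by their correlation pattern. This account of the original proof rests on the main text of Cai et al. (2019); we have not consulted their supplement.

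Another route is to apply a high-dimensional central limit theorem, followed by the Gaussian comparison of Berman (1964). Central limit theorems that reach $\log p=o(n^{1/3})$ for bounded summands were obtained by Aronow & Lopatto (2026) for nondegenerate covariances, and by Chernozhukov et al. (2026a,b) and He & Cheng (2026) for possibly singular ones. These results are quantitative and much more general than is needed here. However, their proofs require delicate interpolation and boundary estimates, so citing them would move the difficulty elsewhere.

### 1.3. *Our contribution*

We prove the theorem using only calculus, Hoeffding's inequality and basic facts about convergence in distribution. There are two simplifications.

First, the score for the pair $(r,t)$ has conditional mean zero in each of $X_r$ and $X_t$. This yields all the correlation bounds we need, without separate cases. Such double centring is known in semiparametric odds ratio models (Chen, 2007; Tchetgen Tchetgen et al., 2010).

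Second, we compare the vector of $q=p(p-1)/2$ score sums directly with independent normal variables, through the soft maximum

$$
\mu_\beta(x)=\beta^{-1}\log\sum_{a=1}^q2\cosh(\beta x_a).
$$

The usual bound $\mu_\beta(x)-\|x\|_\infty\le\beta^{-1}\log(2q)$ would require $\beta\gg(\log q)^{3/2}$, which makes the Lindeberg error $\beta^3n^{-1/2}$ too large. We use instead

$$
2\mu_{2\beta}(x)-\mu_\beta(x)\le\|x\|_\infty\le\mu_\beta(x),\tag{3}
$$

where the first inequality follows by summing $\cosh(2\beta x_a)\le e^{\beta\|x\|_\infty}\cosh(\beta x_a)$ over $a$. If $\mu_\beta$ and $\mu_{2\beta}$ have the same limit law, then (3) forces the maximum to have it too. This allows $\beta$ to be barely larger than $(\log q)^{1/2}$, which gives exactly the range $\log p=o(n^{1/3})$.

Most of the ingredients are classical. Applying the method of Lindeberg (1922) to soft maxima goes back to Chatterjee (2005); see also Chernozhukov et al. (2013). A test function of the form we use, at a similar scale, occurs in Su & Zhao (2026, Appendix D), and random-threshold representations of related functions are used by Chernozhukov et al. (2026a). The division into weakly and strongly correlated pairs is that of Berman (1964), and our Gaussian integral is a low-temperature calculation for the random energy model of Derrida (1981). The linearization is the usual argument for debiased estimators (Zhang & Zhang, 2014; van de Geer et al., 2014). We are not aware of an earlier use of (3) to remove the smoothing.

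## 2. GLOBAL TESTING OF MARKOV NETWORKS

### 2.1. *Notation and problem set-up*

Write $L=\log p$. The letters $a$ and $b$ index the $q$ pairs of nodes, and $a=(r,t)$ with $r<t$. The vectors $X_{-r}$ and $X_{-a}$ omit $X_r$ and $(X_r,X_t)$, respectively. When only one sample is involved, we drop the sample index $k$ and write $\mathbb P_n$ for the average over its $n$ observations. The letter $C$ denotes a positive constant that depends only on the constants in the hypotheses. The parameters may vary with $n_1,n_2$ and $p$.

Given $X_{-a}$, the law of $(X_r,X_t)$ is proportional to $\exp(\gamma_1X_r+\gamma_2X_t+\gamma_3X_rX_t)$, with $\gamma$ equal to

$$
\gamma_a=\Big(\sum_{j\ne r,t}\theta_{r,j}X_j,\ \sum_{j\ne r,t}\theta_{t,j}X_j,\ \theta_{r,t}\Big).
$$

Let $\hat\gamma_a$ be the same vector computed from an initial estimator $\hat\Theta$.

### 2.2. *The standardized entrywise statistics*

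For a given pair $a$ and $\gamma\in\mathbb R^3$, define the smooth functions

$$
\varepsilon(\gamma)=X_r-\tanh(\gamma_1+\gamma_3X_t),\qquad w(\gamma)=\operatorname{sech}^2(\gamma_1+\gamma_3X_t),
$$

$$
V(\gamma)=X_t-m(\gamma),\qquad m(\gamma)=\frac{\sum_{y=\pm1}y\,e^{\gamma_2y}\operatorname{sech}(\gamma_1+\gamma_3y)}{\sum_{y=\pm1}e^{\gamma_2y}\operatorname{sech}(\gamma_1+\gamma_3y)}.
$$

Write $\varepsilon_a,w_a,V_a$ for their values at $\gamma_a$, and $\hat\varepsilon_a,\hat w_a,\hat V_a$ for their values at $\hat\gamma_a$. Since $\mathrm{pr}(X_t=y\mid X_{-a})\propto e^{\gamma_2y}\cosh(\gamma_1+\gamma_3y)$ at $\gamma=\gamma_a$, we have $m(\gamma_a)=E(w_aX_t\mid X_{-a})/E(w_a\mid X_{-a})$. This and the conditional law of $X_r$ give

$$
E(V_aw_a\mid X_{-a})=0,\qquad E(\varepsilon_a\mid X_{-r})=0,\qquad E(\varepsilon_a^2\mid X_{-r})=E(\varepsilon_aX_r\mid X_{-r})=w_a.\tag{4}
$$

Hence the score $\xi_a=V_a\varepsilon_a$ is centred, satisfies $|\xi_a|\le4$, and has variance

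$$
F_a=E(V_a^2w_a)=E(V_aw_aX_t)=E(\xi_aX_rX_t).\tag{5}
$$

The debiased estimator and its variance estimate are

$$
\check\theta_a=\hat\theta_{r,t}+\frac{\mathbb P_n(\hat V_a\hat\varepsilon_a)}{\mathbb P_n(\hat V_a\hat w_aX_t)},\qquad\check s_a=\{\mathbb P_n(\hat V_a^2\hat w_a)\}^{-1}.
$$

Computing these in each sample gives

$$
W_a=\frac{\check\theta_{a,1}-\check\theta_{a,2}}{(\check s_{a,1}/n_1+\check s_{a,2}/n_2)^{1/2}},\qquad M_{n,p}=\max_aW_a^2.
$$

*Remark 1.* This is the statistic of Cai et al. (2019), who attribute the score to an unpublished 2016 report by Z. Ren. In their notation, $V=2v$, $m=2g-1$ and $w=\ddot f$. We read their §2.2 as the identities stated there require: the weight in $g$ is $\ddot f$, the last factor in the denominator of their (6) is $X_t$, $F=4E(v^2\ddot f)$, and each variance estimate averages over its own sample. If $\hat\Theta$ is not symmetric, one may also use $\hat\theta_{t,r}$ inside $m$. The proof is unchanged once $\theta_{t,r}$ is appended to $\gamma_a$ as a fourth coordinate.

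## 3. THEORETICAL PROPERTIES

### 3.1. *Assumptions*

For population $k$, let $Q_{r,k}=E\{\operatorname{sech}^2(X_{-r}^{T}\theta_{r,-r,k})X_{-r}X_{-r}^{T}\}$, where $\theta_{r,-r,k}$ is row $r$ of $\Theta_k$ without its diagonal entry. The following assumptions are imposed for $k=1,2$.

*Assumption 1.* We have $L=o(n_k^{1/3})$, the largest eigenvalue of every $Q_{r,k}$ is at most a constant $C_{\max}$, and

$$
\max_r\|\hat\theta_{r,-r,k}-\theta_{r,-r,k}\|_1=o_p(L^{-1}),\qquad\max_r\|\hat\theta_{r,-r,k}-\theta_{r,-r,k}\|_2=o_p\{(n_kL)^{-1/4}\}.\tag{6}
$$

*Assumption 2.* For a constant $C_w$, we have $\max_r\sum_t|\theta_{r,t,k}|\le C_w$.

Put $c_0=\operatorname{sech}^2(C_w)$, so that $\mathrm{var}(X_j\mid X_{-j})\ge c_0$ for every $j$; in particular, $w_a\ge c_0$. The first lemma describes the dependence among the scores, and the second reduces the estimators to averages of scores.

LEMMA 1. *Under Assumption 2, for every pair $a=(r,t)$,*

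$$
E(\xi_a\mid X_{-r})=E(\xi_a\mid X_{-t})=0.\tag{7}
$$

*Moreover:*

(i) *$F_a\ge c_0^2$;*

(ii) *$|\mathrm{cor}(\xi_a,\xi_b)|\le1-c_0^2/2$ for $b\ne a$;*

(iii) *for $0<\delta\le1$, at most $C\delta^{-2}$ pairs $b$ satisfy $|\mathrm{cor}(\xi_a,\xi_b)|>\delta$.*

LEMMA 2. *Under Assumptions 1 and 2, in each sample and uniformly in $a$,*

$$
\check\theta_a-\theta_{r,t}=F_a^{-1}\mathbb P_n\xi_a+o_p\{(nL)^{-1/2}\},\qquad\check s_aF_a=1+o_p(L^{-1}).
$$

### 3.2. *Limiting null distribution of the global test*

**THEOREM 1.** *Let Assumptions 1 and 2 and the null hypothesis (2) hold. Then for every $z\in\mathbb R$,*

$$
\mathrm{pr}(M_{n,p}-4\log p+\log\log p\le z)\to\exp\{-(8\pi)^{-1/2}e^{-z/2}\}\tag{8}
$$

*as $n_1,n_2,p\to\infty$. The convergence is uniform over any class of null models on which the assumptions hold uniformly.*

*Remark 2.* Assumptions 1 and 2 are among the hypotheses of Theorem 1 of Cai et al. (2019), so their theorem follows, including its uniformity statement. We omit four of their hypotheses: the condition $n_1\asymp n_2$, the lower eigenvalue bound on $Q_{r,k}$, their Assumption 3, and the condition $|\Lambda(\eta)|=o(p)$. The last requires, for a certain $\eta<1$, that only $o(p)$ nodes have an interaction with $|\sinh(2\theta_{r,t})|>\eta$. It is a real restriction. A chain with a constant interaction $\theta$ such that $|\sinh(2\theta)|\ge1$ violates it. Yet this chain satisfies Assumption 2 and our eigenvalue bound, because its covariances are $(\tanh\theta)^{|r-t|}$.

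The probabilistic part of Theorem 1 is the following lemma, which does not involve model (1).

LEMMA 3. *Let $S=\sum_{i=1}^Nc_i\zeta^{(i)}$, where the $c_i$ are constants with $\sum_ic_i^2=1$ and the $\zeta^{(i)}$ are independent copies of a centred vector $\zeta\in\mathbb R^q$ with unit variances and correlations $\rho_{a,b}$. Write $\ell=\log q$ and $\kappa=\sum_i|c_i|^3$. Suppose that, as $q\to\infty$ with $B<\infty$ and $0\le\rho<1$ fixed:*

(a) *$\|\zeta\|_\infty\le B$ and $\kappa\ell^{3/2}\to0$;*

(b) *$|\rho_{a,b}|\le\rho$ whenever $a\ne b$;*

(c) *at most $q^{1+o(1)}$ of the correlations satisfy $|\rho_{a,b}|>\ell^{-2}$.*

*Then for every $z\in\mathbb R$,*

$$
\mathrm{pr}(\|S\|_\infty^2-2\ell+\log\ell\le z)\to\exp(-\pi^{-1/2}e^{-z/2}).
$$

All proofs are given in the Appendix.

## 4. DISCUSSION

The proof never evaluates the probability of a joint exceedance, or even a sharp tail probability for one score sum. The constant in (8) comes from a single Gaussian integral, and the dependence is handled by a Chernoff bound for two coordinates. Lemma 3 may therefore be useful for other maximum-type tests with bounded scores. We have not sought a rate of convergence, and we have not revisited the results of Cai et al. (2019) on power and false discovery rate control.

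## APPENDIX

### *Proof of Lemma 1*

The first identity in (7) follows from (4), because $V_a$ does not involve $X_r$. For the second, let $u=\sum_j\theta_{r,j}X_j$ and $x=\pm1$. Then

$$
E\{\varepsilon_aI(X_r=x)\mid X_{-r}\}=\tfrac12(1+x\tanh u)(x-\tanh u)=\tfrac12xw_a.
$$

Multiplying by $V_a$ and using (4) gives $E\{\xi_aI(X_r=x)\mid X_{-a}\}=0$. Since $X_{-t}$ consists of $X_r$ and $X_{-a}$, this proves (7).

(i) As $m(\gamma_a)$ does not involve $X_t$, we have $F_a\ge c_0E(V_a^2)\ge c_0E\{\mathrm{var}(X_t\mid X_{-t})\}\ge c_0^2$.

(ii) Put $\zeta_a=F_a^{-1/2}\xi_a$. A pair $b\ne a$ has an endpoint outside $a$, so $E(\zeta_bX_rX_t)=0$ by (7). By (5) and the Cauchy–Schwarz inequality, for either sign,

$$
c_0^2\le F_a=[E\{(\zeta_a\pm\zeta_b)X_rX_t\}]^2\le2\pm2\,\mathrm{cor}(\xi_a,\xi_b).
$$

(iii) Let $j$ be any endpoint of $b$ outside $a$, and delete the terms in $X_j$ from $\gamma_a$. Since $V(\gamma)\varepsilon(\gamma)$ is Lipschitz on $[-C_w,C_w]^3$, this changes $\xi_a$ by at most $C(|\theta_{r,j}|+|\theta_{t,j}|)$. The modified score is a function of $X_{-j}$, so it is orthogonal to $\xi_b$ by (7). Therefore

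$$
|\mathrm{cor}(\xi_a,\xi_b)|\le C(|\theta_{r,j}|+|\theta_{t,j}|).
$$

By Assumption 2, the right-hand side exceeds $\delta$ for at most $C/\delta$ nodes $j$. If $|\mathrm{cor}(\xi_a,\xi_b)|>\delta$, each endpoint of $b$ must be one of these nodes or lie in $a$. This leaves at most $(2+C/\delta)^2$ choices of $b$. $\square$

### *Proof of Lemma 2*

For a nonrandom function $f$ with $|f|\le K$, the inequality of Hoeffding (1963) states that $\mathrm{pr}(|\mathbb P_nf-Ef|>x)\le2\exp\{-nx^2/(2K^2)\}$. Thus, over any family of $O(p^3)$ uniformly bounded nonrandom functions,

$$
\max_f|\mathbb P_nf-Ef|=O_p\{(L/n)^{1/2}\}=o_p(L^{-1}).\tag{A1}
$$

Let $d_1$ and $d_2$ be the two maxima in (6), and put $D_a=\hat\gamma_a-\gamma_a$, so that $\|D_a\|_\infty\le d_1$. We may work on the event $d_1\le1$. Then $\gamma_a$ and $\hat\gamma_a$ lie in a fixed cube, on which $V,w,\varepsilon$ and their first two derivatives are bounded. All estimates below are uniform in $a$.

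Removing the hats from $\hat V_a\hat w_aX_t$ or $\hat V_a^2\hat w_a$ costs at most $Cd_1$. Hence (5) and (A1) give

$$
\mathbb P_n(\hat V_a\hat w_aX_t)=F_a+o_p(L^{-1}),\qquad\mathbb P_n(\hat V_a^2\hat w_a)=F_a+o_p(L^{-1}).\tag{A2}
$$

Together with Lemma 1(i), this proves the claim about $\check s_a$.

Next, write

$$
\check\theta_a-\theta_{r,t}=\frac{\mathbb P_n\psi(\hat\gamma_a)}{\mathbb P_n(\hat V_a\hat w_aX_t)},\qquad\psi(\gamma)=V(\gamma)\{\varepsilon(\gamma)+w(\gamma)X_t(\gamma_3-\theta_{r,t})\}.
$$

Taylor's formula gives

$$
\psi(\hat\gamma_a)=\xi_a+J_a^{T}D_a+O(\|D_a\|_2^2),\qquad J_a=\nabla\psi(\gamma_a)=-\varepsilon_a\nabla m(\gamma_a)-V_aw_a(1,0,0)^{T}.
$$

By (4), $E(J_a\mid X_{-a})=0$. Thus $J_a^{T}D_a$ is a linear combination of the bounded centred variables $J_{a,1}X_j$, $J_{a,2}X_j$ $(j\ne r,t)$ and $J_{a,3}$. Its coefficients are entries of $\hat\Theta-\Theta$, and their absolute values sum to at most $3d_1$. By (A1),

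$$
|\mathbb P_n(J_a^{T}D_a)|\le d_1\,O_p\{(L/n)^{1/2}\}=o_p\{(nL)^{-1/2}\}.
$$

For the remainder, $Q_r-c_0E(X_{-r}X_{-r}^{T})$ is positive semidefinite. Hence, for every node $r$ and every vector $\nu$,

$$
\mathbb P_n(\nu^{T}X_{-r})^2\le c_0^{-1}C_{\max}\|\nu\|_2^2+\|\nu\|_1^2\max_{j,l}|\mathbb P_n(X_jX_l)-E(X_jX_l)|.
$$

We apply this to the first two coordinates of $D_a$; the third is at most $d_2$ in absolute value. This gives

$$
\mathbb P_n\|D_a\|_2^2\le Cd_2^2+d_1^2\,O_p\{(L/n)^{1/2}\}=o_p\{(nL)^{-1/2}\}.
$$

Therefore $\mathbb P_n\psi(\hat\gamma_a)=\mathbb P_n\xi_a+o_p\{(nL)^{-1/2}\}$. Since $\mathbb P_n\xi_a=O_p\{(L/n)^{1/2}\}$ by (A1), division by the first expression in (A2) completes the proof. $\square$

### *Proof of Lemma 3*

Let $\tau=(2\ell-\log\ell)^{1/2}$. By (a), there is a sequence $\beta$ such that

$$
\beta/\tau\to\infty,\qquad\beta/\ell\to0,\qquad\beta^3\kappa\to0;\tag{A3}
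$$

for example, take the geometric mean of $\tau$ and $\min(\ell,\kappa^{-1/3})$. In particular, $\beta\max_i|c_i|\to0$. Throughout, $q$ is sufficiently large. Fix $y\in\mathbb R$, put $v=\tau+y/\tau$, and define

$$
h(s)=2e^{-\beta v}\cosh(\beta s),\qquad Z(x)=\sum_ah(x_a)=e^{\beta\{\mu_\beta(x)-v\}},\qquad H(x)=e^{-Z(x)}.
$$

Let $G,G^{(1)},\ldots,G^{(N)}$ be independent $N(0,I_q)$ vectors, independent of the $\zeta^{(i)}$.

*Step 1: The Gaussian integral.* Let $\varphi$ be the standard normal density. By symmetry and the substitution $G_1=v+s/v$,

$$
qE\{1-e^{-h(G_1)}\}=\frac{2q\varphi(v)}{v}\int_{-v^2}^\infty\{1-e^{-h(v+s/v)}\}\,e^{-s-s^2/(2v^2)}\,ds.
$$

The factor in front tends to $\pi^{-1/2}e^{-y}$, because $v^2=2\ell-\log\ell+2y+o(1)$. On the range of integration, $e^{\beta s/v}\le h(v+s/v)\le2e^{\beta s/v}$. Hence the integrand tends to $e^{-s}I(s>0)$ for $s\ne0$, and it is at most $2e^{-|s|}$ once $\beta\ge2v$. By dominated convergence the integral tends to 1, so

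$$
EH(G)=\{Ee^{-h(G_1)}\}^q\to\exp(-\pi^{-1/2}e^{-y}).\tag{A4}
$$

*Step 2: Replacement of the summands.* We show that $EH(S)-EH(G)\to0$. Since $|h^{(k)}|\le\beta^kh$, the chain rule gives

$$
\sum_{a_1,\ldots,a_k}|\partial_{a_1}\cdots\partial_{a_k}H|\le C\beta^k(Z+\cdots+Z^k)e^{-Z}\le C\beta^k\qquad(1\le k\le4).
$$

Writing $\Delta$ for the Laplacian, we obtain, uniformly in $x$,

$$
\begin{aligned}
EH(x+c\zeta)&=H(x)+\tfrac12c^2\sum_{a,b}\rho_{a,b}\,\partial_a\partial_bH(x)+O(\beta^3|c|^3),\\
EH(x+cG)&=H(x)+\tfrac12c^2\Delta H(x)+O(\beta^4c^4).
\end{aligned}
$$

The first line is Taylor's formula with $\|\zeta\|_\infty\le B$. The second is Taylor's formula for $s\mapsto EH(x+s^{1/2}G)$. By the heat equation, the first two derivatives of this function are $\tfrac12E\Delta H(x+s^{1/2}G)$ and $\tfrac14E\Delta^2H(x+s^{1/2}G)$.

Subtract the two lines at $c=c_i$ and $x=U_i=\sum_{j<i}c_j\zeta^{(j)}+\sum_{j>i}c_jG^{(j)}$, take expectations, and sum over $i$. The sum telescopes. Since $|\partial_a\partial_bH|\le\beta^2h(x_a)h(x_b)H$ for $a\ne b$, we get

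$$
|EH(S)-EH(G)|\le C\beta^3\kappa+\beta^2\max_i\sum_{a\ne b}|\rho_{a,b}|\,E\{h(U_{i,a})h(U_{i,b})H(U_i)\}.\tag{A5}
$$

The first term tends to zero by (A3). The terms with $|\rho_{a,b}|\le\ell^{-2}$ contribute at most $\beta^2\ell^{-2}\to0$, because $Z^2e^{-Z}\le1$.

For the remaining terms, put $\lambda=v/(1+\rho)$, so that $0<\lambda\le\beta$. Then

$$
h(s)e^{-h(s)}\le\min\{h(s),1\}\le h(s)^{\lambda/\beta}\le e^{-\lambda v}(e^{\lambda s}+e^{-\lambda s}).
$$

For any choice of signs, the centred variable $Y=\lambda c_j(\pm\zeta_a\pm\zeta_b)$ satisfies $|Y|\le1$. By (b),

$$
Ee^Y\le1+\tfrac12EY^2+E|Y|^3\le\exp\{(1+\rho)\lambda^2c_j^2+C\beta^3|c_j|^3\}.
$$

The last bound also holds with $G$ in place of $\zeta$, when the expectation equals $\exp(\lambda^2c_j^2)$. Using $H(x)\le e^{-h(x_a)-h(x_b)}$ and the independence of the summands of $U_i$, we find

$$
E\{h(U_{i,a})h(U_{i,b})H(U_i)\}\le4\exp\{-2\lambda v+(1+\rho)\lambda^2+C\beta^3\kappa\}\le Ce^{-v^2/(1+\rho)}.
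$$

By (c), these terms contribute at most $q^{1-2/(1+\rho)+o(1)}$ to (A5), and this tends to zero because $\rho<1$. Thus (A4) also holds with $EH(S)$ on the left.

*Step 3: Removal of the smoothing.* Put $T_\beta=\tau\{\mu_\beta(S)-\tau\}$ and $T=\tau(\|S\|_\infty-\tau)$. Let $\Gamma$ be independent of $S$, with $\mathrm{pr}(\Gamma\le s)=\exp(-e^{-s})$. Then

$$
\mathrm{pr}(T_\beta+\tau\Gamma/\beta\le y)=\mathrm{pr}[\Gamma\le\beta\{v-\mu_\beta(S)\}]=EH(S)\to\exp(-\pi^{-1/2}e^{-y}).
$$

As $y$ is arbitrary and $\tau/\beta\to0$, the variable $T_\beta$ converges in distribution to this law. So does $T_{2\beta}$, because $2\beta$ also satisfies (A3). By (3),

$$
0\le T_\beta-T\le2(T_\beta-T_{2\beta}).
$$

In particular, $\arctan T_\beta-\arctan T_{2\beta}$ is nonnegative. Its mean tends to zero because the two limit laws agree, so it tends to zero in probability. Both sequences are tight, and hence $T_\beta-T_{2\beta}=o_p(1)$. Therefore $T$ has the same limit law as $T_\beta$. The lemma follows from $\|S\|_\infty^2-\tau^2=2T+T^2/\tau^2$. $\square$

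### *Proof of Theorem 1*

Under (2), the $N=n_1+n_2$ pooled observations are independent and identically distributed. Let $\zeta^{(i)}$ be the vector $(F_a^{-1/2}\xi_a)_a$ evaluated at the $i$th of them. Put $\sigma^2=1/n_1+1/n_2$, and set $c_i=1/(n_1\sigma)$ in the first sample and $c_i=-1/(n_2\sigma)$ in the second. Then $\sum_ic_i^2=1$ and $\kappa\le\max_i|c_i|\le\{\min(n_1,n_2)\}^{-1/2}$.

Assumption 1 and Lemma 1 now verify the hypotheses of Lemma 3, with $B=4/c_0$, $\rho=1-c_0^2/2$, and at most $Cq\ell^4$ correlations in (c). In particular, $\|S\|_\infty=O_p(L^{1/2})$. By Lemma 2, uniformly in $a$,

$$
W_a=\{S_a+o_p(L^{-1/2})\}\{1+o_p(L^{-1})\}=S_a+o_p(L^{-1/2}),
$$

so $M_{n,p}=\|S\|_\infty^2+o_p(1)$. Finally,

$$
2\ell-\log\ell=4\log p-\log\log p-\log8+o(1),
$$

and Lemma 3, evaluated at $z+\log8$, gives (8).

The argument applies to every sequence of null models that satisfies the assumptions. If uniformity failed over a class, we could select from it a sequence of models along which (8) fails, a contradiction. $\square$
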